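\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{An Exact Reduction for Online Learning with\\ Dynamics, Delay and Switching Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
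\maketitle

\begin{abstract}
Online learning with memory, delayed feedback or linear dynamics is often handled by a reduction to switching costs. We show that these problems reduce to \emph{memoryless} online learning, with no loss in the achievable second-order regret bounds. This holds for every protocol in which unconstrained decisions act linearly and the feedback is linear in the loss gradients. The protocol survives only as a seminorm on comparators. In online control, its square is the $Q$-function of the linear quadratic regulator. For every such protocol, the same method gives the exact minimax regret against Lipschitz losses in high dimensions, and it extends the dual space scaling of Zhang, Cutkosky and Paschalidis to a comparator adaptive bound with the optimal leading constant. For control we obtain a two-line algorithm, which can improve on the switching cost approach by an unbounded factor, even on scalar systems.
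\end{abstract}

\section{Introduction}

In \emph{Online Linear Optimization} (OLO) \cite{Ora19}, an agent picks $x_t$, pays $\ip{g_t}{x_t}$ and then observes $g_t$. It aims to bound the regret $\sum_t\ip{g_t}{x_t-\theta}$ for every comparator $\theta$. This game is well understood, often down to the constants. Applications commonly depart from it in two ways.
\begin{enumerate}
\item Decisions have lasting effects. The loss may depend on the previous decision, on a window of decisions, or on the state of a dynamical system.
\item Feedback is out of step with decisions. Gradients may arrive late, early, in batches, or only as sums.
\end{enumerate}
A common remedy is to move slowly. One introduces a switching cost $\lambda\sum_t\|x_t-x_{t+1}\|$, where $\lambda$ reflects a memory length, a mixing time or a number of missing gradients \cite{AHM15,ABH19,ZCP22a,QJEZ26}.

Zhang, Cutkosky and Paschalidis \cite{ZCP22c} observed that in one dimension, a switching cost changes a single number. In a formal continuous-time limit, good potentials still solve the backward heat equation, but the diffusivity moves from $1/2$ to $1/2+\lambda$. The switching-free potential can therefore be reused after rescaling its argument, which they called \emph{dual space scaling}. They asked whether their approach extends to other variants of online learning, and pointed to control as a downstream application.

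We answer this question for all variants with linear effects and linear feedback. Regard an entire output trajectory $u$ as one vector. Let $\cN_t$ be the directions in which the loss is known before round $t$, and let $\cR_{t+1}$ be the trajectories that decisions after round $t$ can produce. The relevant quantity is
\begin{equation}\label{eq:blind}
\mathrm{dist}(u,\ \cN_t+\cR_{t+1}).
\end{equation}
We call it the \emph{blind norm} of $u$. It measures the part of $u$ whose loss has not been seen, and which can no longer be postponed.

\subsection{Contribution}

\begin{enumerate}
\item \textbf{An exact reduction.} A bound $\reg(\theta)\le R(\theta)+\frac\eta2\sum_t\|g_t\|^2$ is achievable in a linear protocol if and only if it is achievable in memoryless OLO under the blind norm (Theorem~\ref{thm:reduction}). This holds for every horizon, every bounded comparator class and every $R$.
\item \textbf{Exact minimax regret.} For Lipschitz losses and a high-dimensional ball of comparators, the minimax regret of every linear protocol is the square root of an explicit semidefinite program (Theorem~\ref{thm:minimax}).
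\item \textbf{Dual space scaling in general.} If unit comparators have blind norm at most $\sqrt\kappa$, the diffusivity is $\kappa/2$. We obtain a comparator adaptive bound with leading term $\|\theta\|\sqrt{2\kappa\sum_t\|g_t\|^2\log(1+\|\theta\|/C)}$, and the constant $2\kappa$ is optimal (Theorems~\ref{thm:adaptive} and \ref{thm:lower}).
\item \textbf{Online control.} Here one Riccati equation gives the blind norm. A modified \emph{Follow the Regularized Leader} (FTRL) algorithm attains the memoryless bound, with no additional term for mixing or switching (Theorem~\ref{thm:control}). We prove a lower bound for each individual system (Theorem~\ref{thm:steady}).
\end{enumerate}
Throughout, the protocol is known in advance and the decisions are unconstrained.

\subsection{Related work}

\paragraph{Memory and control}
The reduction from control to slowly moving learners was developed in \cite{AHM15,ABH19}. Kumar, Dean and Kleinberg \cite{KDK23} obtained rates that are tight for the worst system of a given memory capacity. Bhatia and Sridharan \cite{BS20} bounded the minimax regret by a complexity term plus a stability term. The closest result is due to Xu \cite{Xu26}, who showed that control and an associated switching problem have the same minimax regret up to a system-dependent factor. Our target problem has no switching cost, and our equivalence, which concerns second-order bounds, loses no factor. Riccati equations are used for regret with known quadratic costs in \cite{FS20,SGLH21}. In our setting the costs are arbitrary convex functions.

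\paragraph{Delay}
Constant delays were analyzed by Weinberger and Ordentlich \cite{WO02}, and missing gradients were treated as quantities to be guessed in \cite{FOC21}. Comparator adaptive bounds with delay appear in \cite{HHE22}. Qiu et al.\ \cite{QJEZ26} derive such bounds, for dynamic regret with delay or memory, from time-varying switching costs.

\paragraph{Comparator adaptivity}
Our potential is a corrected version of the one in \cite{ZCP22b,ZCP22c}, which was made gradient adaptive for memoryless OLO in \cite{ZYCP24}. We use a mixture over learning rates as in \cite{KE15}, and the function $\cosh\|\cdot\|$ as in \cite{Pin94}. The Gaussian test in Theorem~\ref{thm:lower} follows the memoryless arguments of \cite{Cov66,ZR26}.

\paragraph{Duality}
Certifying regret by restricted concavity is the Burkholder method \cite{FRS18}. Its relation to martingales with restricted increments is studied in \cite{AH86}. The forecasts in our algorithm play the role of shadow prices in markets with transaction costs \cite{JK95}, where the effective variance $G^2+2\lambda G$ appears in Kusuoka's limit theorem \cite{Kus95}. The form of (\ref{eq:blind}) is reminiscent of Arveson's distance formula \cite{Arv75}.

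\subsection{Notation}
Norms are Euclidean, or operator norms for linear maps. For $P\succeq0$ we write $\|s\|_P^2=s^\top Ps$. We set $\sup\emptyset=-\infty$. A bound is \emph{achievable} if, for every $\eps>0$, some strategy guarantees it up to an additive $\eps$.

\section{OLO under a linear protocol}\label{sec:olo}

This section presents the general results. Their proofs are in Appendix~\ref{app:olo}.

\subsection{The setting}

Fix a horizon $T$ and a finite-dimensional Euclidean space $\cH$. Its vectors represent whole output trajectories, or whole sequences of loss gradients. A \emph{linear protocol} consists of two chains of subspaces,
\[
\cN_1\subseteq\cdots\subseteq\cN_T,\qquad \cR_1\supseteq\cdots\supseteq\cR_T\supseteq\cR_{T+1}=\{0\}.
\]
The environment holds a loss vector $g$ in a known closed convex set $\cG\ni0$, and side information $c=c_{1:T}$. In round $t$, the agent observes $c_t$ and the projection of $g$ onto $\cN_t$, and picks $r_t\in\cR_t$. We write $y^t=r_1+\dots+r_t$ and $y=y^T$. A comparator $\theta\in\Theta$ has a trajectory $u^\theta=\sum_tr_t^\theta$, where $r_t^\theta\in\cR_t$ is a known function of $c_{1:t}$. The regret is
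\[
\reg(\theta)=\ip{g}{y-u^\theta}.
\]

In applications, the outputs $y=(y_1,y_2,\dots)$ depend linearly on inputs $x_1,\dots,x_T$, and $\cR_t$ consists of the outputs generated by $x_t,\dots,x_T$. Picking $r_t$ means revising a plan for those inputs and executing the first one. Our strategies are deterministic and their bounds hold for all $(g,c)$, so they cover adaptive adversaries. They also cover convex losses $l_t(y_t)$, by taking $g_t\in\partial l_t(y_t)$, as long as $y_t$ is fixed before any feedback on $g_t$ is due.

Define the \emph{blind subspace} $\cK_t$ and its orthogonal decomposition by
\[
\cK_t=(\cN_t+\cR_{t+1})^\perp=\cB_t\oplus\cZ_t,\qquad \cZ_t=(\cN_t+\cR_1)^\perp .
\]
Let $\Pi_t$ be the projection onto $\cB_t$. Every $u\in\cR_1$ is orthogonal to $\cZ_t$, so $\|\Pi_tu\|$ equals the blind norm (\ref{eq:blind}). Since $\Pi_t$ vanishes on $\cR_{t+1}$, the vector $\Pi_tu^\theta$ is known in round $t$.

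In ordinary OLO, $\Pi_t$ selects the $t$-th block. With delays, it selects the blocks in $O_t$, the set of rounds $k\le t$ whose gradient is unseen when $x_t$ is chosen. Section~\ref{sec:control} treats dynamics and switching costs.

\subsection{Potentials on forecasts}

Our potentials are evaluated at a \emph{forecast} $m$ of the entire vector $g$. Consider functions $W_t:\cG\cap\cR_{t+1}^\perp\to\R$, where $W_t$ may depend on $c_{1:t}$. They are \emph{admissible at level $v$} if the following hold for all $c$.
\begin{enumerate}
\item[(a)] On each slice $\cG\cap(m+\cK_t)$ of its domain, $W_t$ is concave, upper semicontinuous, and at most $a-b\|\cdot\|^2$ for some $a,b>0$. The last requirement is automatic if $\cG$ is compact.
\item[(b)] $W_1\le v$ on $\cG\cap\cR_1^\perp$, and $W_{t+1}\le W_t$ on $\cG\cap\cR_{t+1}^\perp$ for $t<T$.
\end{enumerate}
Algorithm~\ref{alg:general} guards against those forecasts that agree with the feedback and cannot be exploited by later decisions. Each round is a convex-concave problem.

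\begin{algorithm}[ht]
\caption{OLO under a linear protocol.}\label{alg:general}
\begin{algorithmic}[1]
\REQUIRE Potentials $W_{1:T}$ admissible at level $v$, and a tolerance $\eps>0$. Set $y^0=0$.
\FOR{$t=1,\dots,T$}
\STATE From the feedback, form $\cA_t=\{m\in\cG:\ m-g\perp\cN_t,\ m\perp\cR_{t+1}\}$.
\STATE Pick $r_t\in\cR_t$ with $\sup_{m\in\cA_t}\big[W_t(m)+\ip{m}{y^{t-1}+r_t}\big]\le v+t\eps/T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
The choice in Algorithm~\ref{alg:general} is always possible, and $\ip gy\le v-W_T(g)+\eps$.
\end{lemma}

The same subspaces give lower bounds. A \emph{blind martingale} is a random pair $(g,c)$ on a finite filtered probability space, where $c_t$ is $\mathcal F_{t-1}$-measurable and $g=\delta_0+\dots+\delta_T\in\cG$. Here $\delta_0\in\cR_1^\perp$ is deterministic, and for $t\ge1$ the increment $\delta_t\in\cK_t$ is $\mathcal F_t$-measurable with $\E[\delta_t\mid\mathcal F_{t-1}]=0$.

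\begin{lemma}\label{lem:lower}
Against a blind martingale, every strategy has $\E\ip gy=0$.
\end{lemma}

There is no gap between these two tools.

\begin{proposition}\label{prop:complete}
Suppose $\cG$ is compact, each $c_t$ ranges over a finite set, and $F(g,c)$ is continuous in $g$. Then $\inf_{\mathrm{strategies}}\sup_{g,c}[\ip gy+F(g,c)]$ equals the maximum of $\E F(g,c)$ over blind martingales. Algorithm~\ref{alg:general}, with suitable potentials, achieves this value.
\end{proposition}

\subsection{Exact reduction and minimax regret}

The \emph{memoryless game} of a protocol is ordinary OLO. In round $t$ the agent sees $c_t$, predicts $\hat y_t\in\cB_t$, and immediately receives a gradient $\delta_t\in\cB_t$. Its regret is $\reg^\circ(\theta)=\sum_t\ip{\delta_t}{\hat y_t-\Pi_tu^\theta}$.

\begin{theorem}\label{thm:reduction}
Let $\cG=\cH$ and $\sup_{\theta,c}\|u^\theta\|<\infty$. For every $\eta>0$ and every $R:\Theta\to\R$ that is bounded below,
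\[
\inf\sup_{g,c,\theta}\Big[\reg(\theta)-R(\theta)-\frac\eta2\|g\|^2\Big]
=\inf\sup_{\delta,c,\theta}\Big[\reg^\circ(\theta)-R(\theta)-\frac\eta2\sum_{t=1}^T\|\delta_t\|^2\Big],
\]
where each infimum is over the strategies of the corresponding game.
\end{theorem}

The usual guarantees of gradient descent, exponential weights and FTRL have this form, so they transfer with their constants intact. The comparator class need not be convex or parametric, and no stability or fading memory is assumed.

\paragraph{Proof sketch}
Subtracting $\frac\eta2\|m\|^2$ from the value function of the memoryless game makes it concave along $\cK_t$, so Lemma~\ref{lem:upper} applies. Conversely, a memoryless agent can simulate the protocol on $g=\sum_t\delta_t$. The cross terms in $\|g\|^2$ are linear in the newest gradient, so a shift of the prediction cancels them.

\medskip
We next impose hard Lipschitz constraints. Take a protocol on $\R^N$ without side information, and a trajectory $u\in\cR_1$. Its \emph{$d$-dimensional version} replaces each scalar by a vector in $\R^d$. Thus $\cH=\R^{N\times d}$, and each subspace is replaced by the matrices whose columns lie in it. The comparators are $u\theta^\top$ with $\|\theta\|\le1$. Let
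\[
\cG=\{g:\ \tr(g^\top E_jg)\le1\text{ for }j=1,\dots,J\},\qquad E_j\succeq0,\quad \textstyle\sum_jE_j\succ0 .
\]
This allows a separate Lipschitz constant for each round and each output.

\begin{theorem}\label{thm:minimax}
With $\cK_t\subseteq\R^N$ the blind subspaces of the base protocol, let
\[
\Omega=\min\Big\{\sum_j\mu_j:\ \mu\ge0,\ \ \ip ku^2\le\sum_j\mu_j\,k^\top E_jk\ \text{ for all $t$ and all }k\in\cK_t\Big\}.
\]
The minimax regret is at most $\sqrt\Omega$ for every $d$. It equals $\sqrt\Omega$ when $d\ge\sum_t\dim\cK_t$.
\end{theorem}

For ordinary OLO with $\|g_t\|\le G_t$, this is the value $(\sum_tG_t^2)^{1/2}$ of \cite{ABRT08}, whose orthogonal adversary our proof generalizes. For an arbitrary delay schedule and $\|g_t\|\le G$, the Cauchy--Schwarz inequality turns the program into
\[
\Omega=G^2\min\Big\{\sum_k1/a_k:\ a>0,\ \sum_{k\in O_t}a_k\le1\text{ for all }t\Big\}.
\]

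\subsection{Optimal comparator adaptive bound}

Now let $u^\theta=\Gamma\theta$ for all $\theta\in\R^d$, where the linear map $\Gamma$ may depend on $c$. Assume that $\cG$ is compact, and that $\kappa,\rho>0$ satisfy
\begin{equation}\label{eq:kappa}
\|\Pi_t\Gamma\theta\|^2\le\kappa\|\theta\|^2,\qquad \|\Pi_tg\|\le\rho\qquad\text{for all }t,\ c,\ \theta\text{ and }g\in\cG.
\end{equation}
Given a hyperparameter $C>0$, define
\begin{equation}\label{eq:potential}
V(\tau,S)=C\sqrt\kappa\int_0^{1/(2\rho)}\Big[\cosh\Big(\frac{(b-\rho b^2)S}{\sqrt\kappa}\Big)e^{-b^2\tau/2}-1\Big]\frac{db}{b^2}.
\end{equation}
The clock $\tau_t(m)$ is the squared norm of the projection of $m$ onto $\cN_t+\cR_1$.

\begin{theorem}\label{thm:adaptive}
The potentials $W_t(m)=V(\tau_t(m),\|\Gamma^\top m\|)$ are admissible at level $0$. With them, Algorithm~\ref{alg:general} guarantees for all $\theta\in\R^d$ that
\[
\reg(\theta)\le\sqrt\kappa\Big[C\sqrt{\pi/2}\,\|g\|+\|\theta\|\big(\ell\,\|g\|+4\rho\ell^2\big)\Big]+\eps,\qquad
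\ell=\sqrt{2\log\Big(1+\frac{\|\theta\|}C\Big)}+5 .
\]
\end{theorem}

The horizon does not appear, and $\rho$ does not multiply $\|g\|$. The leading constant is optimal whenever $\kappa$ is typical of the rounds and distant rounds interact weakly. This covers constant delays, and the steady states of Section~\ref{sec:control}.

\begin{theorem}\label{thm:lower}
For each $T$, take a protocol without side information and comparators $\theta u$, where $u\in\cR_1$ and $\theta\in\R$. Suppose that, for constants $\kappa,\rho>0$,
\[
\max_t\|\Pi_tu\|^2\le\kappa,\qquad \frac1T\sum_t\|\Pi_tu\|^2\to\kappa,\qquad \max_t\sum_k\|\Pi_t\Pi_k\|\le\rho .
\]
There are compact convex sets $\cG$ satisfying (\ref{eq:kappa}) with the following property. Fix $\theta,R_0,R_1>0$. If some strategies guarantee $\reg(0)\le R_0\|g\|+o(\sqrt T)$ and $\reg(\theta)\le R_1\|g\|+o(\sqrt T)$ uniformly on $\cG$, then
\[
\E(\theta\sqrt\kappa Z-R_1+R_0)_+\le R_0,\qquad Z\sim N(0,1).
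\]
In particular, $R_1\ge(1-o(1))\,\theta\sqrt{2\kappa\log(\theta/R_0)}$ as $\theta/R_0\to\infty$.
\end{theorem}

\subsection{Continuous-time interpretation}

To see where (\ref{eq:potential}) comes from, take one trajectory $u$ and a direction $\delta\in\cB_t$. The second derivative of $m\mapsto V(\tau_t(m),\ip mu)$ along $\delta$ is
\[
2\|\delta\|^2\,\nabla_\tau V+\ip\delta u^2\,\nabla_{SS}V+4\ip m\delta\ip\delta u\,\nabla_{\tau S}V+4\ip m\delta^2\,\nabla_{\tau\tau}V .
\]
The last two terms are of lower order under diffusive scaling. Since $\ip\delta u^2\le\kappa\|\delta\|^2$, the first two have a nonpositive sum if $V$ is convex in $S$ and
\[
\nabla_\tau V+\tfrac\kappa2\nabla_{SS}V=0 .
\]
So the backward heat equation expresses concavity along the blind subspace. For $\rho=0$, the integral (\ref{eq:potential}) is $\sqrt\pi$ times the potential of \cite{ZCP22c} with diffusivity $\kappa/2$. The correction $-\rho b^2$ absorbs the two remaining terms. Concavity is a local property, so no separate discretization argument is needed.

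\subsection{Extension to expert advice}

\begin{corollary}\label{cor:experts}
Let $u^1,\dots,u^N$ be comparators with $\|\Pi_tu^i\|^2\le\kappa$, and let $\cG$ and $\rho$ be as in (\ref{eq:kappa}). For any prior $q$ of full support, the following bound is achievable simultaneously for all distributions $p$:
\[
\Big\langle g,\ y-\sum_ip_iu^i\Big\rangle\le\sqrt\kappa\,\big(\ell\|g\|+4\rho\ell^2\big),\qquad \ell=\sqrt{2\kl(p\|q)}+8 .
\]
\end{corollary}

\section{Online control}\label{sec:control}

Consider a known system with observed state $s_t\in\R^n$ and adversarial disturbances $w_t$:
\[
s_{t+1}=As_t+Bx_t+w_t,\qquad z_t=(s_t,x_t),\qquad y_t=Hz_t .
\]
The agent picks $x_t$, pays a convex loss $l_t(y_t)$, and observes $g_t\in\partial l_t(y_t)$. We assume that the Riccati equation has a stabilizing solution. That is, there are $P,M\succeq0$ and $K$ such that $\bar A=A-BK$ has spectral radius below one and
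\begin{equation}\label{eq:riccati}
Q(s,x):=\|H(s,x)\|^2+\|As+Bx\|_P^2=\|s\|_P^2+\|x+Ks\|_M^2 .
\end{equation}
In the usual case $H=I$, this holds whenever $(A,B)$ is stabilizable.

Subtracting the trajectory of a baseline policy removes the disturbances and leaves a linear protocol. Past disturbances become side information. We adopt two boundary conventions.
\begin{itemize}
\item A final output $y_{T+1}=P^{1/2}s_{T+1}$ is appended. Upper bounds may take $g_{T+1}=0$. In lower bounds, this output stops the agent from hiding an exploding state.
\item The initial state is part of the first decision, so that steady states are comparators. The agent does not need this freedom in Theorems~\ref{thm:minimax} and \ref{thm:adaptive}: with even potentials and symmetric $\cG$, the objective in round one is even and convex, so $r_1=0$ minimizes it.
\end{itemize}

\begin{lemma}\label{lem:riccati}
If $u$ is the output of an undisturbed trajectory $z_{1:T}$, then $\|\Pi_tu\|^2=Q(z_t)$. Moreover, there is a constant $\Lambda$, independent of $T$, such that $\|\Pi_tg\|\le\Lambda\max_k\|g_k\|$ and $\sum_k\|\Pi_t\Pi_k\|\le\Lambda$.
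\end{lemma}

Theorem~\ref{thm:reduction} thus says that control is exactly as hard as a game in which the agent may jump to any state-input pair, with distances measured by $\sqrt Q$. Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:experts} give comparator adaptive controllers, with $\rho=\Lambda G$ for $G$-Lipschitz losses.

There is also an explicit algorithm. Let $\Theta$ be compact and convex. Suppose that each $\theta$ specifies a trajectory $z_t^\theta=(s_t^\theta,x_t^\theta)$ under the actual disturbances, which is affine in $\theta$ and known at the start of round $t$. With a regularizer $\psi$, play
\begin{equation}\label{eq:ftrl}
\begin{aligned}
\theta_t&\in\arg\min_{\theta\in\Theta}\Big[\eta\sum_{k<t}\ip{g_k}{y_k^\theta}+\psi(\theta)-\frac12\|s_t^\theta-s_t\|_P^2\Big],\\
x_t&=x_t^{\theta_t}-K(s_t-s_t^{\theta_t}).
\end{aligned}
\end{equation}
The last term of the objective has a negative sign. It \emph{favors} policies whose state is far from the current one, so the agent overshoots to make up for the lag of the system.

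\begin{theorem}\label{thm:control}
Suppose $\psi$ is continuous, $\psi(\theta)\ge\frac12\|s_1^\theta-s_1\|_P^2$, and $\theta\mapsto\psi(\theta)-\frac12Q(z_t^\theta)$ is convex for every $t$. Then (\ref{eq:ftrl}) is a convex program, and for all $T$ and $\theta$,
\[
\sum_{t=1}^T\big[l_t(y_t)-l_t(y_t^\theta)\big]\le\frac{\psi(\theta)}\eta+\frac\eta2\sum_{t=1}^T\|g_t\|^2 .
\]
\end{theorem}

For example, take $G$-Lipschitz losses and $N$ arbitrary, possibly nonlinear, controllers that start at $s_1$ and satisfy $Q(z_t^i-z_t^j)\le\Delta^2$. Let $\Theta$ index the mixtures of their trajectories. Since relative entropy is $1$-strongly convex in the $L_1$ norm, we may take $\psi=\frac{\Delta^2}4\kl(\cdot\|\mathrm{uniform})$. The tuned bound is $G\Delta\sqrt{(T/2)\log N}$, as for exponential weights without dynamics.

The next result shows that $Q$ is the right scale for each individual system under Lipschitz losses.

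\begin{theorem}\label{thm:steady}
Let $w_t=0$, and let $z^*=(s^*,x^*)$ satisfy $s^*=As^*+Bx^*$ and $\kappa=Q(z^*)>0$. Take the comparators $\theta z^*$, $|\theta|\le1$, and $G$-Lipschitz losses.
\begin{enumerate}
\item Started from rest, algorithm (\ref{eq:ftrl}) can be tuned to have regret at most $G\sqrt{\kappa T}$.
\item For all large $T$, every strategy has worst-case regret at least $G\sqrt{\kappa T}/(10\sqrt{n+1})$.
\item In the $d$-dimensional version with $d\ge\sum_t\dim\cK_t$, the minimax regret is $(1+o(1))G\sqrt{\kappa T}$.
\end{enumerate}
\end{theorem}

We close with three examples. The calculations are in Appendix~\ref{app:examples}.

\paragraph{Switching cost, with delay or preview}
Consider the loss $g_tx_t+\lambda|x_t-x_{t-1}|$ with $|g_t|\le G$. For any $\mu>0$, use the output $y_t=(x_t,\sqrt{\mu(\mu+1)}\,(x_t-x_{t-1}))$. The squared Lipschitz constant becomes $\bar G^2=G^2+\lambda^2/(\mu(\mu+1))$. For constant comparators one can take
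\[
\kappa=1+\mu+D\quad\text{if gradients arrive $D$ rounds late},\qquad
\kappa=\frac{\mu(\mu+1)}{\mu+h}\quad\text{if $g_t,\dots,g_{t+h-1}$ are seen before $x_t$}.
\]
With $D=0$ and $\mu=\lambda/G$, we get $\kappa\bar G^2=G^2+2\lambda G$. For $G=1$, this is the diffusivity $\lambda+1/2$ that \cite{ZCP22c} derived formally.

\paragraph{Reducing to switching costs can lose an unbounded factor}
For $L\ge2$, let $s_{t+1}=(1-1/L)s_t+L^{-3/2}x_t$, $H=I$ and $z^*=(L^{-1/2},1)$. Then $\kappa\le3$, so regret $G\sqrt{3T}$ is attainable for every $L$. However, every transition from rest to $z^*$ has cumulative error $\sum_t\|z_t-z^*\|\ge\sqrt{L/2}$. A switching weight that pays for this transient is at least $G\sqrt{L/2}$. The resulting switching problem has minimax regret of order at least $GL^{1/4}\sqrt T$ for large $T$ \cite{GVW10}.

\paragraph{The role of zeros}
Take a stable, minimal system with one input, one output, relative degree $D$ and no zeros on the unit circle. Normalize $Hz^*=1$. Then $\|s^*\|_P^2$ is the least squared error of stably tracking a unit step. The classical formula for this error \cite{TCQ02} gives
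\[
\kappa=1+D+\sum_{\text{zeros }\zeta:\ |\zeta|>1}\frac{|\zeta|^2-1}{|\zeta-1|^2}.
\]
The poles, and hence the mixing time, do not appear.

\section{Conclusion}

Linear dynamics and linear feedback affect second-order regret bounds only through the blind norm. This gives a lossless reduction to memoryless learning, exact minimax values, and a general form of dual space scaling. Several questions remain.
\begin{itemize}
\item Under hard Lipschitz constraints in low dimensions, Proposition~\ref{prop:complete} is exact but not explicit. Can its value be computed efficiently?
\item What replaces the blind norm when inputs are constrained?
\item Can the blind norm be matched when the protocol has to be learned?
\end{itemize}

\begin{thebibliography}{ABRT08}\small
\bibitem[ABH+19]{ABH19} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
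\bibitem[ABRT08]{ABRT08} J.~Abernethy, P.~Bartlett, A.~Rakhlin and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.
\bibitem[AH86]{AH86} R.~Aumann and S.~Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.}, 54, 1986.
\bibitem[AHM15]{AHM15} O.~Anava, E.~Hazan and S.~Mannor. Online learning for adversaries with memory: price of past mistakes. \emph{NeurIPS}, 2015.
\bibitem[Arv75]{Arv75} W.~Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20, 1975.
\bibitem[BS20]{BS20} K.~Bhatia and K.~Sridharan. Online learning with dynamics: a minimax perspective. \emph{NeurIPS}, 2020.
\bibitem[Cov66]{Cov66} T.~Cover. Behavior of sequential predictors of binary sequences. Technical report, Stanford University, 1966.
\bibitem[FOC+21]{FOC21} G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein and L.~Mackey. Online learning with optimism and delay. \emph{ICML}, 2021.
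\bibitem[FRS18]{FRS18} D.~Foster, A.~Rakhlin and K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. \emph{COLT}, 2018.
\bibitem[FS20]{FS20} D.~Foster and M.~Simchowitz. Logarithmic regret for adversarial online control. \emph{ICML}, 2020.
\bibitem[GVW10]{GVW10} S.~Geulen, B.~V\"ocking and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem[HHE22]{HHE22} D.~van der Hoeven, H.~Hadiji and T.~van Erven. Distributed online learning for joint regret with communication constraints. \emph{ALT}, 2022.
\bibitem[JK95]{JK95} E.~Jouini and H.~Kallal. Martingales and arbitrage in securities markets with transaction costs. \emph{J. Econ. Theory}, 66, 1995.
\bibitem[KDK23]{KDK23} R.~Kumar, S.~Dean and R.~Kleinberg. Online convex optimization with unbounded memory. \emph{NeurIPS}, 2023.
\bibitem[KE15]{KE15} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
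\bibitem[Kus95]{Kus95} S.~Kusuoka. Limit theorem on option replication cost with transaction costs. \emph{Ann. Appl. Probab.}, 5, 1995.
\bibitem[Ora19]{Ora19} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213.
\bibitem[Pin94]{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem[QJEZ26]{QJEZ26} H.~Qiu, A.~Jacobsen, E.~Esposito and M.~Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.
\bibitem[Roc70]{Roc70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[SGLH21]{SGLH21} O.~Sabag, G.~Goel, S.~Lale and B.~Hassibi. Regret-optimal LQR control. arXiv:2105.01244.
\bibitem[TCQ02]{TCQ02} O.~Toker, J.~Chen and L.~Qiu. Tracking performance limitations in LTI multivariable discrete-time systems. \emph{IEEE Trans. Circuits Syst. I}, 49, 2002.
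\bibitem[WO02]{WO02} M.~Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 48, 2002.
\bibitem[Xu26]{Xu26} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029.
\bibitem[ZCP22a]{ZCP22a} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. Adversarial tracking control via strongly adaptive online learning with memory. \emph{AISTATS}, 2022.
\bibitem[ZCP22b]{ZCP22b} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. PDE-based optimal strategy for unconstrained online learning. \emph{ICML}, 2022.
\bibitem[ZCP22c]{ZCP22c} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. Optimal comparator adaptive online learning with switching cost. \emph{NeurIPS}, 2022. arXiv:2205.06846.
\bibitem[ZR26]{ZR26} Z.~Zhang and A.~Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.
\bibitem[ZYCP24]{ZYCP24} Z.~Zhang, H.~Yang, A.~Cutkosky and I.~Paschalidis. Improving adaptive online learning using refined discretization. \emph{ALT}, 2024.
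\end{thebibliography}

\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{app:olo} proves the results of Section~\ref{sec:olo}. Appendix~\ref{app:control} proves those of Section~\ref{sec:control}.

\section{Details on linear protocols}\label{app:olo}

\subsection{Basic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We use the following form of Fenchel duality \cite[Section~31]{Roc70}. If $h$ is a finite convex function on $\cH$ and $\cR$ is a subspace, then $\inf_{\cR}h=\sup_{\cR^\perp}(-h^*)$.

Suppose the rounds before $t$ have been completed. If $\cA_t$ is empty, any $r_t$ will do. Otherwise $\cA_t$ is a slice $\cG\cap(m+\cK_t)$. Let $f(m)=W_t(m)+\ip m{y^{t-1}}$ on $\cA_t$, and $f=-\infty$ elsewhere. By (a), $-f$ is closed, proper and convex, and its conjugate $h(r)=\sup_m[f(m)+\ip mr]$ is finite. Hence $h^*=-f$ and
\[
\inf_{r\in\cR_t}h(r)=\sup_{m\in\cA_t\cap\cR_t^\perp}\big[W_t(m)+\ip m{y^{t-1}}\big].
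\]
For $t=1$, the right side is at most $v$ by (b). For $t>1$, we have $\cA_t\cap\cR_t^\perp\subseteq\cA_{t-1}$, and $W_t\le W_{t-1}$ on this set. The choice made in the previous round therefore bounds the right side by $v+(t-1)\eps/T$. In both cases a valid $r_t$ exists. Finally, $g\in\cA_T$, so the choice in round $T$ gives $W_T(g)+\ip gy\le v+\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For $k\ge t$ we have $\delta_k\perp\cN_t$. So the feedback available in round $t$, and hence $r_t$, is $\mathcal F_{t-1}$-measurable. This gives $\E\ip{\delta_k}{r_t}=0$ for $k\ge t$. For $k<t$, we have $r_t\in\cR_{k+1}$ and thus $\ip{\delta_k}{r_t}=0$. Now sum over $k$ and $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Set $F_T=F$. For $t=T,\dots,1$ and $m\in\cG$, define
\[
W_t(m)=\max_\delta\E F_t(m+\delta),\qquad F_{t-1}=\max_{c_t}W_t,
\]
where $\delta$ ranges over finitely supported, mean-zero random vectors in $\cK_t$ with $m+\delta\in\cG$. By Carath\'eodory's theorem, $\dim\cH+2$ atoms suffice. Compactness then shows inductively that the maximum is attained, and that $W_t$ is bounded and upper semicontinuous. Mixing distributions shows that $W_t$ is concave on slices. Taking $\delta=0$ shows $W_t\ge F_t$.

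The potentials are thus admissible at level $v=\max_{\cG\cap\cR_1^\perp}F_0$, and Lemma~\ref{lem:upper} bounds the value by $v$. Following the maximizers forward in time produces a blind martingale with $\E F=v$. By Lemma~\ref{lem:lower}, the value is at least $\E F$ for every blind martingale.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\paragraph{Step 1: from the protocol to the memoryless game}
Fix a strategy for the protocol. Given memoryless gradients $\delta_t\in\cB_t$, let $m_t=\sum_{k\le t}\delta_k$ and $g=m_T$. The vectors $g$ and $m_{t-1}$ have the same projection onto $\cN_t$. So in round $t$, the memoryless agent can compute the vector $y^t$ that the strategy produces on $(g,c)$. It predicts $\hat y_t=\Pi_t(y^t-\eta m_{t-1})$.

Since $y-y^t\in\cR_{t+1}$, we have $\ip{\delta_t}{y^t}=\ip{\delta_t}y$. Also, $\|g\|^2=\sum_t(\|\delta_t\|^2+2\ip{\delta_t}{m_{t-1}})$. Therefore, for every $\theta$,
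\[
\reg^\circ(\theta)-\frac\eta2\sum_t\|\delta_t\|^2=\reg(\theta)-\frac\eta2\|g\|^2 .
\]
This shows that the memoryless value is at most the value of the protocol.

\paragraph{Step 2: the memoryless value function}
For $m\in\cH$, and with the dependence on $c$ suppressed, define
\begin{align*}
U_T(m)&=\sup_\theta\big[-\ip m{u^\theta}-R(\theta)\big],\\
\bar U_t(m)&=\inf_{\hat y\in\cB_t}\sup_{\delta\in\cB_t}\Big[\ip\delta{\hat y}-\frac\eta2\|\delta\|^2+U_t(m+\delta)\Big],\qquad U_{t-1}=\sup_{c_t}\bar U_t .
\end{align*}
By backward induction, the memoryless value is $v=U_0(0)$.

Let $L=\sup_{\theta,c}\|u^\theta\|$. The function $U_T$ is $L$-Lipschitz, is invariant under translations by $\cR_1^\perp$, and has $U_T(0)=-\inf R$. If $U_t$ is $L$-Lipschitz, then the choices $\delta=0$ and $\hat y=0$ give
\[
U_t\le\bar U_t\le U_t+L^2/(2\eta).
\]
By induction, all of these functions are finite, $L$-Lipschitz and invariant along $\cR_1^\perp$.

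In the definition of $\bar U_t$, we may let $\hat y$ range over $\cH$ and $\delta$ over $\cK_t=\cB_t\oplus\cZ_t$. Indeed, $\cZ_t\subseteq\cR_1^\perp$, so the components in $\cZ_t$ decouple. They contribute $\inf_{\hat y}\sup_\delta[\ip\delta{\hat y}-\frac\eta2\|\delta\|^2]=0$.

\paragraph{Step 3: from the memoryless game to the protocol}
Let $W_t(m)=\bar U_t(m)-\frac\eta2\|m\|^2$. Substituting $m'=m+\delta$ and $p=\hat y+\eta m$ gives
\[
W_t(m)=\inf_{p\in\cH}\Big\{\sup_{m'\in m+\cK_t}\Big[\ip{m'}p+U_t(m')-\frac\eta2\|m'\|^2\Big]-\ip mp\Big\}.
\]
The inner supremum depends on $m$ only through its slice. On each slice, $W_t$ is thus an infimum of affine functions, and so it is concave. The Lipschitz property of $\bar U_t$ gives the rest of (a).

For (b), note that $\bar U_{t+1}\le U_t\le\bar U_t$, and that $W_1(m)\le\bar U_1(m)=\bar U_1(0)\le v$ for $m\perp\cR_1$. Lemma~\ref{lem:upper} now gives
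\[
\ip gy+U_T(g)-\frac\eta2\|g\|^2\le v+\eps\qquad\text{for all }(g,c).
\]
Hence the value of the protocol is at most $v$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound}
Let $\mu$ attain $\Omega$. For $\eta>0$, use the same potential in every round:
\[
W(m)=\frac\eta2\Big[\|m^\top u\|^2-\sum_j\mu_j\tr(m^\top E_jm)\Big].
\]
This quadratic form is a sum over the columns of $m$. It is nonpositive when the columns lie in $\cK_t$, so it is concave on slices. It is also nonpositive when the columns lie in $\cR_1^\perp$. By Lemma~\ref{lem:upper},
\[
\reg(\theta)\le\|g^\top u\|-\frac\eta2\|g^\top u\|^2+\frac{\eta\Omega}2+\eps\le\frac1{2\eta}+\frac{\eta\Omega}2+\eps .
\]
The infimum over $\eta$ and $\eps$ is $\sqrt\Omega$.

\paragraph{Lower bound}
The program defining $\Omega$ is strictly feasible, because $\sum_jE_j\succ0$. By semidefinite duality,
\begin{equation}\label{eq:dual}
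\Omega=\max\Big\{\sum_tu^\top X_tu:\ X_t\succeq0,\ \mathrm{range}(X_t)\subseteq\cK_t,\ \sum_t\tr(E_jX_t)\le1\text{ for all }j\Big\}.
\end{equation}
Factor a maximizer as $X_t=Y_tY_t^\top$, where $Y_t\in\R^{N\times d}$ has at most $\dim\cK_t$ nonzero columns, all in $\cK_t$. Since $d\ge\sum_t\dim\cK_t$, different rounds can use disjoint sets of columns.

Let $g=\sum_t\sigma_tY_t$ with independent uniform signs $\sigma_t$. Then $gg^\top=\sum_tX_t$ for every choice of signs, so $g\in\cG$ and $\|g^\top u\|^2=\Omega$. By Lemma~\ref{lem:lower}, every strategy has $\E\max_\theta\reg(\theta)=\E\ip gy+\sqrt\Omega=\sqrt\Omega$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:experts}}

Replacing $(\Gamma,\theta,C)$ by $(\Gamma/\sqrt\kappa,\sqrt\kappa\theta,\sqrt\kappa C)$, we may assume $\kappa=1$. Write $\beta(b)=b-\rho b^2$, which is nonnegative and increasing on $[0,1/(2\rho)]$. The integrand of (\ref{eq:potential}) is bounded near $b=0$, locally uniformly in $(\tau,S)$. So $V$ is finite and continuous.

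\paragraph{Step 1: admissibility}
For $m\perp\cR_{t+1}$, the vector $\Gamma^\top m$ depends only on $c_{1:t}$, so $W_t$ is well defined. The clock $\tau_t(m)$ is nondecreasing in $t$, and $V$ is nonincreasing in $\tau$. Hence $W_{t+1}\le W_t$. For $m\perp\cR_1$ we have $\Gamma^\top m=0$, and $V(\tau,0)\le0$. This proves (b).

For (a), it suffices to treat each $b$ separately. Let $f(S)=\cosh\|S\|$. Its gradient has norm $\sinh\|S\|$, and the eigenvalues of its Hessian are among $\cosh\|S\|$ and $\sinh\|S\|/\|S\|$. All three are at most $f(S)$.

Take $m\in\cG$ and $\delta\in\cK_t$, and let $\xi=\Pi_t\delta$. Since $\delta-\xi\in\cZ_t$,
\[
\tau_t(m+s\delta)=\tau_t(m)+2s\ip m\xi+s^2\|\xi\|^2,\qquad \Gamma^\top\delta=\Gamma^\top\xi .
\]
By (\ref{eq:kappa}), $\|\Gamma^\top\xi\|\le\|\xi\|$ and $|\ip m\xi|\le\rho\|\xi\|$. So $\varphi(s)=f(\beta\Gamma^\top(m+s\delta))\,e^{-b^2\tau_t(m+s\delta)/2}$ satisfies
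\[
\varphi''(0)\le\varphi(0)\|\xi\|^2\big[\beta^2+2\beta\rho b^2+\rho^2b^4-b^2\big]=\varphi(0)\|\xi\|^2\big[(\beta+\rho b^2)^2-b^2\big]=0 .
\]
This holds at every point of a slice, which proves (a).

\paragraph{Step 2: from the potential to the regret}
Let $\nu=\|g\|$, $S=\|\Gamma^\top g\|$ and $x=\|\theta\|$. Since $\tau_T(g)\le\nu^2$, Lemma~\ref{lem:upper} gives $\reg(\theta)\le xS-V(\nu^2,S)+\eps$. Integration by parts gives $\int_0^\infty(1-e^{-b^2\nu^2/2})b^{-2}db=\nu\sqrt{\pi/2}$. Hence
\[
V(\nu^2,S)\ge-C\nu\sqrt{\pi/2}+C\int_0^{1/(2\rho)}\big[\cosh(\beta(b)S)-1\big]e^{-b^2\nu^2/2}\,\frac{db}{b^2}.
\]
Set $a=\ell-4\ge1$ and $\omega=\nu+2\rho(a+1)$. The interval $[a/\omega,(a+1)/\omega]$ lies in $[0,1/(2\rho)]$. Restricting the last integral to it shows that the last term is at least $I\,[\cosh(\beta_0S)-1]$, where
\[
I=\frac{C\omega\,e^{-(a+1)^2/2}}{a(a+1)},\qquad \beta_0=\beta(a/\omega).
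\]
Because $\rho a/\omega\le1/2$, we have $\beta_0\ge a/(2\omega)$ and $1/\beta_0\le\omega/a+2\rho$.

The function $S\mapsto xS-I[\cosh(\beta_0S)-1]$ is maximized at $S^*=\beta_0^{-1}\,\mathrm{arsinh}(x/(I\beta_0))$, and its maximum is at most $xS^*$. Using $\mathrm{arsinh}(z)\le\log(1+2z)$ and $\log(1+x/C)=(a-1)^2/2$,
\[
\beta_0S^*\le\log\Big(1+4(a+1)e^{(a+1)^2/2}\frac xC\Big)\le a^2+1+\log(4a+4)\le a\ell .
\]
Thus $S^*\le\ell(\omega+2\rho a)\le\ell\nu+4\rho\ell^2$. We conclude that
\begin{equation}\label{eq:conj}
xS-V(\nu^2,S)\le C\nu\sqrt{\pi/2}+x(\ell\nu+4\rho\ell^2)\qquad\text{for all }S\ge0,
\end{equation}
which proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:experts}]
By rescaling, assume $\kappa=1$. Use the sum over $i$ of the potentials for $\Gamma=u^i$ and $C=q_i$. This sum is admissible at level $0$. Apply (\ref{eq:conj}) to each term, with $x=p_i$ and $\ell_i=\sqrt{2\log(1+p_i/q_i)}+5$. The regret is at most
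\[
\nu\sqrt{\pi/2}+\sum_ip_i(\ell_i\nu+4\rho\ell_i^2)+\eps .
\]
By Jensen's inequality, $\sum_ip_i\log(1+p_i/q_i)=\kl(p\|q)+\sum_{i:p_i>0}p_i\log(1+q_i/p_i)\le\kl(p\|q)+\log2$. By Minkowski's inequality, $\sum_ip_i\ell_i\le(\sum_ip_i\ell_i^2)^{1/2}\le\sqrt{2\kl(p\|q)}+6.2$. Finally, $6.2+\sqrt{\pi/2}<8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $e_t=\Pi_tu/\sqrt\kappa$, so that $\|e_t\|\le1$. Let $g=\sum_t\sigma_te_t$ with independent uniform signs, and let $\cG$ be the convex hull of its values. Then $\|\Pi_tg\|\le\sum_k\|\Pi_t\Pi_k\|\le\rho$.

We have $\E\|g\|^2/T\to1$ and $\mathrm{Var}\|g\|^2=2\sum_{t\ne k}\ip{e_t}{e_k}^2\le2\rho T$. Hence $\|g\|/\sqrt T\to1$ in $L_1$. In the sum $\ip gu=\sum_t\sigma_t\|\Pi_tu\|^2/\sqrt\kappa$, the coefficients lie in $[0,\sqrt\kappa]$ and their average tends to $\sqrt\kappa$. So $\ip gu/\sqrt T$ has bounded second moments and converges in law to $N(0,\kappa)$.

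By Lemma~\ref{lem:lower} and the two guarantees,
\[
0=\E\ip gy\le\E\min\big\{R_0\|g\|,\ R_1\|g\|+\theta\ip gu\big\}+o(\sqrt T).
\]
Divide by $\sqrt T$ and pass to the limit. This gives $0\le\E\min\{R_0,R_1-\theta\sqrt\kappa Z\}$, which is the first claim. The second follows from $\E(Z-x)_+=e^{-(1+o(1))x^2/2}$ as $x\to\infty$. \qed

\section{Details on control}\label{app:control}

\subsection{Proof of Lemma~\ref{lem:riccati}}

The vector $\Pi_tu$ is the shortest element of $u+\cN_t+\cR_{t+1}$. Adding $\cN_t$ lets us erase the outputs before time $t$. Adding $\cR_{t+1}$ lets us choose the inputs after time $t$ freely. For any such continuation, summing (\ref{eq:riccati}) gives
\[
\sum_{k=t}^{T+1}\|y_k\|^2=Q(z_t)+\sum_{k=t+1}^T\|x_k+Ks_k\|_M^2 .
\]
So $\Pi_tu$ is the output of the trajectory that starts from $z_t$ at time $t$ and then follows $x=-Ks$. Its squared norm is $Q(z_t)$.

For $j\ge1$, the part of this vector at times $t+j$ and later has norm $\|\bar A^{j-1}s_{t+1}\|_P$, and $\|s_{t+1}\|_P^2\le Q(z_t)$. By (\ref{eq:riccati}), $\|\bar As\|_P\le\|s\|_P$. Hence $\bar A$ acts on $\R^n/\ker P$, with spectral radius below one. Since $\cB_t=\Pi_t\cR_1$, there are $a<\infty$ and $\gamma\in(0,1)$ such that for every unit vector of $\cB_t$ and every $j\ge0$, the part at times $t+j$ and later has norm at most $a\gamma^j$.

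It follows that $\|\Pi_tg\|\le\frac a{1-\gamma}\max_k\|g_k\|$. Vectors in $\cB_k$ vanish before time $k$, so also $\|\Pi_t\Pi_k\|\le a\gamma^{|t-k|}$. Take $\Lambda=2a/(1-\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:control}}

Up to a constant, the objective in (\ref{eq:ftrl}) is
\[
F_t(\theta)=\eta\sum_{k<t}\ip{g_k}{y_k^\theta-y_k}+\psi(\theta)-\frac12\|s_t^\theta-s_t\|_P^2 .
\]
Let $v^\theta=x_t^\theta-x_t+K(s_t^\theta-s_t)$. This is affine in $\theta$ and vanishes at $\theta_t$. By (\ref{eq:riccati}), $F_t(\theta)-\frac12\|v^\theta\|_M^2$ differs from $\psi(\theta)-\frac12Q(z_t^\theta)$ by an affine function. It is therefore convex, and so is $F_t$. These two functions have the same value and the same directional derivatives at $\theta_t$, so $\theta_t$ minimizes both. Hence
\[
F_t(\theta)-\tfrac12\|v^\theta\|_M^2\ge\min F_t\qquad\text{for all }\theta\in\Theta.
\]
The difference $z_t^\theta-z_t$ follows the undisturbed dynamics. Applying (\ref{eq:riccati}) to it gives
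\[
F_{t+1}(\theta)=F_t(\theta)-\frac12\|v^\theta\|_M^2+\eta\ip{g_t}{y_t^\theta-y_t}+\frac12\|y_t^\theta-y_t\|^2\ge\min F_t-\frac{\eta^2}2\|g_t\|^2 .
\]
Since $\min F_1\ge0$, we get $F_{T+1}(\theta)\ge-\frac{\eta^2}2\sum_t\|g_t\|^2$. Rearranging and using convexity of the losses completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:steady}}

Part 1 is Theorem~\ref{thm:control} with $\psi(\theta)=\kappa\theta^2/2$ and $\eta=\sqrt{\kappa/T}/G$. The initial condition holds because $\|s^*\|_P^2\le\kappa$.

For the other parts, let $u$ be the output of $z^*$ and write $\bar Hs=H(s,-Ks)$. Set $h_0=Hz^*$, and $h_j=\bar H\bar A^{j-1}s^*$ for $j\ge1$. By the proof of Lemma~\ref{lem:riccati}, $\Pi_tu$ has block $h_j$ at time $t+j\le T$, and final block $P^{1/2}\bar A^{T-t}s^*$. Also, $\sum_{j\ge0}\|h_j\|^2=\kappa$.

\paragraph{Part 2}
Let $Y=\sum_{j\ge0}(\bar A^js^*)(\bar A^js^*)^\top$. For $q$ in its range, define
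\[
|q|^2=q^\top Y^\dagger q=\min\Big\{\sum_{j\ge0}\xi_j^2:\ q=\sum_{j\ge0}\xi_j\bar A^js^*\Big\}.
\]
Let $T_0=\lfloor T/2\rfloor$, $q_1=0$ and $q_{t+1}=\bar Aq_t+\sigma_ts^*$. Here $\sigma_t$ is a fresh uniform sign if $t\le T_0$ and $|q_t|^2\le2n$, and $\sigma_t=0$ otherwise. Prepending $\sigma_t$ to a representation of $q_t$ shows that $|q_{t+1}|^2\le|q_t|^2+\sigma_t^2$. By induction, $|q_t|^2+\sigma_t^2\le2n+1$ for all $t$.

Take $g=a\sum_t\sigma_t\Pi_tu$ with $a=G/\sqrt{\kappa(2n+1)}$. For $t\le T$, with $\xi$ the shortest representation of $q_t$,
\[
g_t=a(\sigma_th_0+\bar Hq_t)=a\Big(\sigma_th_0+\sum_j\xi_jh_{j+1}\Big).
\]
The Cauchy--Schwarz inequality gives $\|g_t\|\le G$. The final block $aP^{1/2}\bar A^{T-T_0}q_{T_0+1}$ tends to zero uniformly, so its norm is at most $G$ for large $T$. Thus $g$ is a blind martingale.

The $\sigma_t$ are martingale differences bounded by one. Hence $\E q_tq_t^\top\preceq Y$ and $\E|q_t|^2\le n$. By Markov's inequality, $\E\sigma_t^2\ge1/2$ for $t\le T_0$. So $S=\sum_t\sigma_t$ satisfies $\E S^2\ge T_0/2$. Each step $t\le T_0$ increases the fourth moment of the partial sum by at most $6(t-1)+1$, so $\E S^4\le3T_0^2$. By H\"older's inequality,
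\[
\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{T_0/24}.
\]
Since $\ip gu=a\kappa S$, Lemma~\ref{lem:lower} gives $\E\max_{\theta=\pm1}\reg(\theta)=a\kappa\,\E|S|$. For $T\ge25$, this is at least $G\sqrt{\kappa T}/(10\sqrt{n+1})$.

\paragraph{Part 3}
Apply Theorem~\ref{thm:minimax} with $E_j$ equal to $G^{-2}$ times the projection onto block $j$, for $j\le T+1$. The choice $\mu_j=G^2\kappa$ is feasible, so $\Omega\le G^2\kappa(T+1)$.

In (\ref{eq:dual}), take $X_t=(G^2/\kappa)(\Pi_tu)(\Pi_tu)^\top$ for $t\le T-\sqrt T$, and $X_t=0$ afterwards. The constraints for $j\le T$ hold because $\sum_i\|h_i\|^2=\kappa$. The last constraint holds for large $T$ because $\bar A$ is stable. Therefore $\Omega\ge G^2\kappa\lfloor T-\sqrt T\rfloor$. \qed

\subsection{Calculations for the examples}\label{app:examples}

\paragraph{Switching cost}
The state is $s_t=x_{t-1}$. With $r=\mu(\mu+1)$,
\[
x^2+r(x-s)^2+\mu x^2=\mu s^2+(1+\mu)^2\Big(x-\frac{\mu s}{1+\mu}\Big)^2 .
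\]
This is (\ref{eq:riccati}) with $P=\mu$, so $Q(1,1)=1+\mu$. A delay of $D$ rounds leaves at most $D$ more output blocks unerased, each of squared norm one.

For a preview of $h\ge1$ rounds, drop the final output. The first output coordinate can now be erased up to time $t+h-1$. So the squared blind norm of the constant comparator is at most
\[
\min\Big\{r\sum_{k=1}^{h-1}(e_k-e_{k-1})^2+\mu e_{h-1}^2:\ e_0=1\Big\}=\Big(\frac{h-1}r+\frac1\mu\Big)^{-1}=\frac r{\mu+h}.
\]

\paragraph{The separation}
The zero input is stabilizing, so $P\le\sum_{k\ge0}(1-1/L)^{2k}\le L$. Hence $\kappa=1+1/L+P/L\le3$.

Consider a transition from rest, and suppose its errors $(e_t,\xi_t)=z^*-z_t$ are summable, since otherwise there is nothing to prove. Summing the dynamics over $t$ gives
\[
L^{-1/2}=e_1=L^{-1}\sum_te_t-L^{-3/2}\sum_t\xi_t\le\frac{\sqrt2}L\sum_t\|z^*-z_t\| ,
\]
so the cumulative error is at least $\sqrt{L/2}$.

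\end{document}
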